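\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=20truemm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesubsection}{\arabic{subsection}}

\newcommand{\Phon}{\Pi_{\mathrm{hon}}}
\newcommand{\Pstat}{\Pi_{\mathrm{stat}}}
\newcommand{\Pdyn}{\Pi_{\mathrm{dyn}}}
\newcommand{\Pcyc}{\Pi_{\mathrm{cyc}}}

\title{Cycles of Trust and Rating Inflation on a For-Profit Platform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Can a marketplace platform profit by changing its ratings and its commission over time, when nothing in its environment changes? We answer this question in the model of Chiba-Okabe and Plotkin, where an infinite population of good and bad sellers evolves by imitation and Bayesian buyers know the platform's policy. The platform may garble binary evidence about each seller and charge any commission between zero and a good seller's margin. Varying the ratings alone, or the commission alone, never earns more in the long run than the best honest market with a fixed commission. Varying both can earn up to four times as much, and the constant four is sharp. The best long-run revenue is approached by cycles that alternate a free, honest phase with a phase at the maximal commission. These results hold for the buyers of the original model and for every continuous nondecreasing demand curve that vanishes at zero. For the original buyers we find the optimal revenue in closed form, together with the exact condition under which cycles pay. Under that condition the expensive phase gives every seller a good rating, and an arbitrarily small discount rate leads the platform to deplete the stock of good sellers. We also show that the incentive for permanent inflation reported in the original model reverses when revenue is measured along the solutions of its dynamics.
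\end{abstract}

\section{Introduction}

Trade among strangers often depends on a third party that keeps track of who has cheated \cite{milgrom,tadelis}. Online, that third party is usually paid per sale, whether or not the sale ends well, and the ratings it displays are often inflated \cite{filippas}. Chiba-Okabe and Plotkin \cite{cp} proposed a model that connects these observations. A platform assigns noisy ratings and collects a commission, buyers interpret the ratings rationally, and sellers become honest or dishonest by copying those who earn more. The authors compare policies that are held fixed forever. They conclude that the platform profits from giving good ratings to bad sellers, and that control over the commission weakens this incentive.

In their model the share of honest sellers is a stock, which the platform can build up and spend. The model also has an unusual feature: the harm done by the commission depends on the ratings. A commission erodes the advantage of good sellers only to the extent that they sell more often than bad ones. When ratings are uninformative, it has no effect on selection at all. This suggests that a platform might keep its sellers honest at some times and charge them at others. We ask whether such a policy pays, what the best one is, and how much it can gain.

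The question lies between several literatures. In Bayesian persuasion \cite{kg} the prior is fixed, and whether a sales-maximizing sender should disclose information depends on the curvature of demand. Boleslavsky and Kim \cite{bk} and Saeedi and Shourideh \cite{ss} let the prior respond to an agent's effort, and the latter show that full disclosure maximizes effort under monotone likelihood ratios. In models of certification, fee schedules and disclosure rules can substitute for one another \cite{albano,pollrich}. All of these models are static. Our platform maximizes commissions, including those paid by cheaters, and changes in its two instruments over time turn out to be complements.

Cycles of building and exploiting trust are known to arise when the audience is uncertain about a long-lived player's type \cite{mathis,liu}. A seller can also exploit a learning buyer by first giving an item away and then overcharging \cite{braverman}. Here the platform has no hidden type, and changing the fee alone achieves nothing. The closest dynamic result is due to Arcaklioglu and Eksin \cite{ae}, whose sender manages a credibility score with a single instrument. They prove that in a fluid limit no policy beats operating at one credibility level, and their simulations find gains from cycling when switching is costly or demand is seasonal. Like them, we bound all policies at once by putting a shadow price on the stock, a device familiar from accumulation problems \cite{spence}. Our cycles need neither switching costs nor seasons.

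We first show that, at a fixed commission, no manipulation of ratings improves on the best honest equilibrium in the long run, whatever the curvature of demand. This differs from the conclusion of \cite{cp}, and we trace the difference to the treatment of indifferent buyers. We then show that a platform controlling both instruments need only consider cycles with two phases, and that the largest possible gain is a factor of four. For the buyers of \cite{cp} the long-run problem has an explicit solution. In that setting a mildly impatient platform remains exactly honest if its commission is fixed. If its commission is free and cycles pay, it drives the share of good sellers down to the lowest level at which buyers still accept an uninformative rating.

\section{Model}

We use the trust game of \cite{cp} and, as in its reduced dynamics, take all sellers to be active. A share $\xi\in(0,1)$ of an infinite population of sellers is good and the rest are bad. A sale by a good seller gives $r\in(0,1)$ to each party. A sale by a bad seller gives $1$ to the seller and $-1$ to the buyer. The seller pays a commission $c\in[0,r]$ on each sale. We write $\theta=1-r$ for the temptation to cheat.

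The platform receives favorable evidence about a good seller with probability $\alpha$ and about a bad seller with probability $\beta$, where $0<\beta<\alpha<1$. Evidence is therefore favorable with overall probability $P=P(\xi)=\xi\alpha+(1-\xi)\beta$. A \emph{rating rule} displays one of finitely many labels $m$, with probability $\sigma_1(m)$ after favorable evidence and $\sigma_0(m)$ after unfavorable evidence. The \emph{honest} rule displays the evidence, and \emph{full inflation} gives everyone the same good label. Rules are costless. Those with two labels generate the cost-free region of \cite{cp} for natural accuracy $(\alpha,\beta)$.

Buyers know $\xi$ and the current rule. A buyer who assigns posterior probability $\mu$ to the seller being good purchases with probability $F(\mu)$. We allow two kinds of demand, and ``any demand'' will mean either of them.
\begin{itemize}
\item \emph{Threshold buyers}, as in \cite{cp}, purchase if $\mu>\xi^\circ\triangleq1/(1+r)$ and decline if $\mu<\xi^\circ$. At $\mu=\xi^\circ$ any purchase probability is admissible. For a fixed honest policy this gives the Filippov solutions \cite{filippov} used in \cite{cp}.
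\item \emph{Continuous demand} is any continuous nondecreasing $F:[0,1]\to[0,1]$ with $F(0)=0<F(1)$. It describes heterogeneous or noisy buyers.
\end{itemize}

Let $h$ and $l$ be the resulting probabilities of a sale after favorable and unfavorable evidence. The sales rates of the two types and the total volume of sales are
\[
q_G=\alpha h+(1-\alpha)l,\qquad q_B=\beta h+(1-\beta)l,\qquad v=\xi q_G+(1-\xi)q_B=Ph+(1-P)l .
\]
In the coordinate $z=\log[\xi/(1-\xi)]$, the replicator equation \cite{taylor} reads
\begin{equation}\label{eq:dyn}
\dot z=(r-c)q_G-(1-c)q_B=(r-c)(q_G-q_B)-\theta q_B=d(c)(h-l)-\theta l,
\end{equation}
where $d(c)=a-c(\alpha-\beta)$ and $a=r\alpha-\beta$. The viability condition of \cite{cp} is $d(c)>0$, or $c<c_0\triangleq a/(\alpha-\beta)$. We assume throughout that it holds at zero commission, so that $a>0$. Since $a+\theta\beta=r(\alpha-\beta)$, we have $0<c_0<r$. We use $\xi$ and $z$ interchangeably for the state, with matching superscripts.

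A \emph{path} consists of an absolutely continuous $z(t)$ and measurable $c(t)\in[0,r]$, $h(t)$, $l(t)$. At almost every $t\ge0$, Equation~\eqref{eq:dyn} must hold and $(h,l)$ must be produced by some rule at the current state. The path is \emph{honest} if that rule is the honest one. Its \emph{long-run revenue} is
\[
\limsup_{T\to\infty}\frac1T\int_0^T c\,v\,dt .
\]
A \emph{rest point} is a path on which $z,c,h,l$ are constant. Let $\Phon(c)$ be the supremum of revenue over honest rest points with commission $c$, and let $\Pstat=\sup_c\Phon(c)$. Let $\Pdyn$ be the supremum of long-run revenue over all paths, from all initial states. The supremum of an empty set is taken to be zero.

\section{Results}

\subsection*{Long-Run Revenue of an Honest Market}

Under the honest rule, threshold buyers accept a good rating when $\xi>\xi^{\hat G}$, and they accept even a bad rating when $\xi>\xi^*$, where
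\[
\xi^{\hat G}=\frac{\beta}{r\alpha+\beta}\;<\;\xi^\circ\;<\;\xi^*=\frac1{1+rk},\qquad k\triangleq\frac{1-\alpha}{1-\beta}.
\]
The state $\xi^*$ is the stable equilibrium found in \cite{cp}. We write $P^*=P(\xi^*)$.

\begin{proposition}\label{prop}
With threshold buyers, $\Phon(c)=0$ for $c>c_0$, and for $c\le c_0$
\begin{equation}\label{eq:hon}
\Phon(c)=c\,\frac{\theta P^*+d(c)}{\theta+d(c)}=c\left[1-\frac{(1-r^2)\,k}{(1+rk)\,\bigl(1-c-(r-c)k\bigr)}\right].
\end{equation}
If $0<c<c_0$, every honest path with commission $c$ and $\xi(0)>\xi^{\hat G}$ earns this long-run revenue, and the revenue is strictly decreasing in the false-positive rate $\beta$.
\end{proposition}

The revenue computed in \cite{cp} increases with $\beta$. That computation lets the indifferent buyers at $\xi^*$ flip a fair coin, so that $l=1/2$. But the two types earn equal payoffs only if $l=d/(d+\theta)$, and this is the value along the Filippov solution. It is also the value at the rest point near $\xi^*$ if the step in demand is smoothed over a narrow window. As $\beta$ rises this value falls, and the lost sales outweigh the gain from false positives. The Supplementary Information of \cite{cp} cautions that revenue in a finite population depends on the time spent on either side of $\xi^*$. Proposition~\ref{prop} shows that the issue is present in the infinite population too, where it reverses the incentive.

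\subsection*{Platform Incentives}

\subsubsection*{Varying one instrument}

The advantage of honesty does not depend on the threshold, or on the rule being held fixed.

\begin{theorem}\label{thm:one}
For any demand:
\begin{enumerate}
\item[(i)] every path with constant commission $c$ has long-run revenue at most $\Phon(c)$, however the rating rule varies;
\item[(ii)] every honest path has long-run revenue at most $\Pstat$, however the commission varies.
\end{enumerate}
\end{theorem}

In particular, $\Pstat$ is the best revenue among all fixed policies, honest or not. Part (i) applies even to strictly concave demand, for which a platform facing a fixed population would reveal nothing \cite{kg}.

\subsubsection*{Varying both instruments}

A \emph{cycle} on an interval $[\xi_1,\xi_2]$ is a periodic path with two phases. In the \emph{building} phase, ratings are honest and $c=0$, and the state rises from $\xi_1$ to $\xi_2$. In the \emph{harvest} phase, the platform uses one fixed rule with at most two labels and charges $c=r$, and the state falls back to $\xi_1$.

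\begin{theorem}\label{thm:four}
For any demand, $\Pdyn$ equals the supremum of long-run revenue over cycles, and
\[
\Pstat\le\Pdyn\le4\,\Pstat .
\]
No constant smaller than $4$ is valid for all $r,\alpha,\beta$, even with threshold buyers.
\end{theorem}

The factor four is approached when evidence is weak and $r$ is close to one. In that limit a constant commission earns an amount proportional to $c(1-c)$, because the volume of trade falls linearly as the commission rises. A cycle collects almost the full margin on the volume of a market with no commission.

For threshold buyers the optimum is explicit. On any interval inside $(\xi^\circ,\xi^*)$, building raises $z$ at rate $a$. Harvesting with full inflation makes every buyer purchase and lowers $z$ at rate $\theta$. Such a cycle spends a fraction $a/(a+\theta)$ of its time harvesting, and so it earns
\[
\Pcyc\triangleq\frac{ra}{a+\theta}=\frac{r(r\alpha-\beta)}{1-r+r\alpha-\beta}.
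\]

\begin{theorem}\label{thm:exact}
With threshold buyers, $\Pdyn=\max\{\Pcyc,\;c_0P^*\}$. Moreover, $\Pdyn>\Pstat$ if and only if
\begin{equation}\label{eq:cond}
(1-\alpha)(2\xi^*-1)>2\xi^\circ-1 .
\end{equation}
In that case every cycle with full inflation on an interval inside $(\xi^\circ,\xi^*)$ attains $\Pdyn$.
\end{theorem}

These cycles need not be rapid, and they can be entered from any state above $\xi^{\hat G}$. Buyers are never indifferent along them, so their revenue involves no tie-breaking. Because $2\xi^\circ-1=(1-r)/(1+r)$, Condition~\eqref{eq:cond} holds for any given $\alpha$ and $\beta$ once $r$ is close enough to one.

As an example, combine the natural accuracy $(\alpha,\beta)=(0.6,0.4)$ and the benefit $r=0.85$ that appear in the figures of \cite{cp}. The best fixed policy has $c=c_0=0.55$ and earns $0.290$. A cycle earns $0.360$, with ratings fully inflated $42\%$ of the time.

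\subsubsection*{An impatient platform}

The revenue $\Pcyc$ does not depend on where in $(\xi^\circ,\xi^*)$ the cycle takes place. Discounting breaks this tie. Suppose the platform maximizes $J=\int_0^\infty e^{-\delta t}c\,v\,dt$ for some $\delta>0$, and define
\[
\iota(\xi)=\frac{\theta(\alpha-\beta)\,\xi(1-\xi)}{1-P(\xi)},\qquad
\eta=\frac{r(\alpha-\beta)}{a+\theta}-P^*,\qquad
\delta_1=\frac{a\,\eta}{\log(\alpha/\beta)} .
\]
Condition~\eqref{eq:cond} is equivalent to $\eta>0$ (see Methods).

\begin{theorem}\label{thm:disc}
Consider threshold buyers and the initial state $\xi^*$.
\begin{enumerate}
\item[(i)] Let the commission be fixed at $c\in(0,c_0)$. Remaining honest maximizes $J$ if $\delta\le\min\{\iota(\xi^{\hat G}),\iota(\xi^*)\}$. It does not maximize $J$ if $\delta>\iota(\xi^*)$.
\item[(ii)] Let the commission vary, and suppose that \eqref{eq:cond} holds and $0<\delta<\delta_1$. The supremum of $J$ is approached by harvesting with full inflation until the state is just above $\xi^\circ$, and then running narrow cycles there. Every sequence of paths that approaches the supremum converges, uniformly on bounded time intervals, to
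\[
z^\dagger(t)=\max\{z^*-\theta t,\;z^\circ\}.
\]
\end{enumerate}
\end{theorem}

With a fixed commission, inflation resembles a loan against the stock of good sellers at interest rate $\iota$, and a patient platform declines it. With a free commission, spending the stock down to $\xi^\circ$ costs no long-run revenue, so the slightest impatience is enough to spend it. In our example, a platform with $0<\delta\le0.014$ keeps $64\%$ of its sellers good under any fixed commission in $(0,c_0)$, but only $54\%$ under a free one.

\subsection*{Social utility for market participants}

For threshold buyers, a cycle with full inflation gives each type of seller the same average sales rate as an honest market with no commission. Each type earns $r\alpha\theta/(a+\theta)$ on average. As the cycle narrows to a state $\xi$, the average payoff of buyers tends to
\begin{equation}\label{eq:ub}
U^b(\xi)=\frac{r(\alpha-\beta)}{a+\theta}\,(2\xi-1),
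\end{equation}
and $U^b(\xi^*)$ is also their payoff in the honest equilibrium at any commission $c\le c_0$.

Cycling is therefore not harmful in itself. In our example, a narrow cycle near $\xi^*$ leaves buyers arbitrarily close to their payoff of $0.181$ under the best fixed policy, while it raises the payoff of sellers from $0.180$ to $0.294$. The moral hazard lies in where the platform places the cycle. Condition~\eqref{eq:cond} says exactly that
\[
U^b(\xi^\circ)<(1-\alpha)\,U^b(\xi^*).
\]
So whenever cycles pay, the narrow cycles of Theorem~\ref{thm:disc}(ii) leave buyers less than a fraction $1-\alpha$ of their surplus in the honest market. In the example their payoff falls to $0.053$.

\section{Discussion}

A platform needs informative ratings to keep its sellers honest, but informative ratings make its commission fall most heavily on honest sellers. A fixed policy must compromise between these effects. A cycle avoids the compromise by rewarding honesty while trade is free and charging while the ratings say nothing. This supports the broad thesis of \cite{cp}, that commissions alone can give a platform a reason to inflate ratings, through a different mechanism. For a platform that maximizes long-run revenue, the incentive exists only if the commission can change over time.

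The mechanism predicts that inflated ratings coincide with high fees. It also gives a way to protect ratings without auditing them: under the conditions of Theorem~\ref{thm:disc}(i), holding the commission constant makes honesty optimal. Such a rule has a cost, since it also excludes cycles near $\xi^*$ that can benefit sellers at almost no loss to buyers.

Several assumptions limit these conclusions. Sellers come in two types, respond to current payoffs, and have no profitable outside option. Evidence is binary, and buyers know both the state and the rule. The commission lies in $[0,r]$ and does not depend on the displayed label. The population is infinite; in a finite one, chance excursions above $\xi^*$ might stand in for inflation if the fee could be reset quickly enough. We have also not solved the discounted problem for large $\delta$. A natural next question is how much of the factor four survives when sellers can anticipate the cycle.

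\section{Methods}

\subsection{Market Dynamics}

The posteriors after favorable and unfavorable evidence are $\mu_1=\xi\alpha/P$ and $\mu_0=\xi(1-\alpha)/(1-P)$. Let $h^0(\xi)$ be the largest admissible purchase probability at $\mu_1$, and let $l^0(\xi)$ be the smallest at $\mu_0$. The honest rule can produce $(h^0,l^0)$. It produces no other pair, except for threshold buyers at $\xi^{\hat G}$ and $\xi^*$. The function $h^0$ is nondecreasing and right-continuous, and it tends to $0$ as $\xi\to0$.

\begin{lemma}\label{lem:bounds}
Every rule satisfies $l^0\le l\le h\le h^0$ and $q_B\le v\le q_G\le(\alpha/\beta)\,q_B$.
\end{lemma}

\begin{proof}
The posterior after a label $m$ lies in $[\mu_0,\mu_1]$, so its purchase probability $f_m$ lies in $[l^0,h^0]$. The same is then true of the averages $h$ and $l$. The posterior minus $\xi$ has the sign of $\sigma_1(m)-\sigma_0(m)$. Hence, for any admissible value $F(\xi)$, every term of
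\[
h-l=\sum_m\bigl(\sigma_1(m)-\sigma_0(m)\bigr)\bigl(f_m-F(\xi)\bigr)
\]
is nonnegative. The remaining claims follow from $q_G-q_B=(\alpha-\beta)(h-l)$ and $k<1<\alpha/\beta$.
\end{proof}

Our long-run bounds use a shadow price $p(z)$ for the stock of good sellers.

\begin{lemma}\label{lem:price}
Let $R>0$ and let $p\ge0$ be a bounded Borel function. If a path satisfies $cv+p(z)\dot z\le R$ for almost all $t\ge t_0$, then its long-run revenue is at most $R$.
\end{lemma}

\begin{proof}
Choose $z_-$ so that $rh^0\le R$ for $z\le z_-$. Since $cv\le rh^0$, the hypothesis still holds if we set $p=0$ below $z_-$. Then $\Psi(z)=\int_{-\infty}^z p$ is finite and nonnegative. A change of variables gives
\[
\int_{t_0}^T cv\,dt\le R(T-t_0)+\Psi(z(t_0))-\Psi(z(T))\le R(T-t_0)+\Psi(z(t_0)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Write $d=d(c)$. Above $\xi^*$ we have $h=l=1$ and $\dot z=-\theta$. Below $\xi^*$ we have $l=0$, so a rest point with positive sales requires $d=0$ and has $v\le P^*$. At $\xi^*$ we have $h=1$, and $\dot z=0$ holds exactly when $d\ge0$ and $l=d/(d+\theta)$. The volume there is
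\[
v=1-\frac{\theta(1-P^*)}{d+\theta}=\frac{\theta P^*+d}{\theta+d}.
\]
This determines $\Phon$. The second form of \eqref{eq:hon} follows from
\begin{equation}\label{eq:ids}
1-P^*=\frac{(1+r)(1-\alpha)}{1+rk},\qquad d+\theta=(1-\beta)\bigl(1-c-(r-c)k\bigr).
\end{equation}
If $c<c_0$, then $\dot z=d>0$ on $(\xi^{\hat G},\xi^*)$. Every honest path that starts above $\xi^{\hat G}$ therefore reaches $\xi^*$ in finite time and stays there. Finally, $k/(1+rk)$ is strictly increasing in $k$, while $1-c-(r-c)k$ is positive and decreasing in $k$. So for $c>0$ revenue is strictly decreasing in $k$, and $k$ is strictly increasing in $\beta$.
\end{proof}

\subsection{Platform Incentives}

\subsubsection*{Constant commission: proof of Theorem~\ref{thm:one}(i)}

If $d=d(c)<0$, then $-\theta<-\theta\beta=d(r)\le d$, and \eqref{eq:dyn} gives $\dot z\le dh\le dv$. Lemma~\ref{lem:price}, with $p=c/|d|$ and any $R>0$, shows that long-run revenue is zero.

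Now let $d\ge0$ and $D=d+\theta$, so that $\dot z=dh-Dl$. Eliminating $l$ from $v=Ph+(1-P)l$ gives
\begin{equation}\label{eq:loan}
v+\frac{1-P}{D}\,\dot z=h\,Q(\xi),\qquad Q(\xi)\triangleq1-\frac{\theta\,(1-P(\xi))}{D},
\end{equation}
where $Q$ is positive and increasing. By Lemma~\ref{lem:bounds}, $\dot z\le f(\xi)\triangleq dh^0-Dl^0$. Let $\bar\xi=\sup\{\xi:f(\xi)\ge0\}$. For threshold buyers, $\bar\xi=\xi^*$ and $f=-\theta$ above it. For continuous demand, $f$ is continuous and tends to $-\theta F(1)<0$ as $\xi\to1$. In both cases $\bar\xi<1$, and $f$ is bounded above by a negative constant on $[\xi',1)$ for each $\xi'>\bar\xi$. Hence $\limsup_{t\to\infty}\xi(t)\le\bar\xi$.

If $\bar\xi=0$, then $v\le h^0\to0$ and we are done. Otherwise $\bar\xi$ carries an honest rest point with $h=h^0(\bar\xi)$. For continuous demand this is because $f(\bar\xi)=0$, and for threshold buyers it was shown in the proof of Proposition~\ref{prop}. By \eqref{eq:loan}, this rest point earns $c\,h^0(\bar\xi)Q(\bar\xi)$, which is therefore at most $\Phon(c)$.

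Take any $R>\Phon(c)$. The function $h^0Q$ is nondecreasing and right-continuous, so $chQ\le R$ along our path at all sufficiently late times. Equation~\eqref{eq:loan} and Lemma~\ref{lem:price}, with $p=c(1-P)/D$, bound the long-run revenue by $R$. \qed

\subsubsection*{An upper bound for all paths}

Let $g(\xi)=ah^0-(a+\theta)l^0$ be the drift produced by $(h^0,l^0)$ at zero commission. By Lemma~\ref{lem:bounds}, every rule has $rq_G-q_B=ah-(a+\theta)l\le g$. Define
\begin{equation}\label{eq:S}
S=\sup\frac{r\,v\,g}{g+\theta q_B},
\end{equation}
where the supremum is over states with $g>0$ and pairs $(h,l)$ that can be produced at those states. We claim that $\Pdyn\le S$.

For any $p$, and with $s=c/r\in[0,1]$, Equation~\eqref{eq:dyn} gives
\begin{equation}\label{eq:split}
cv+p\dot z=(1-s)\bigl[p\,(rq_G-q_B)\bigr]+s\bigl[rv-p\,\theta q_B\bigr].
\end{equation}
Fix $R>S$ and let $M=r\alpha/(\theta\beta)$. Put $p=\min\{M,R/g\}$ where $g>0$, and $p=M$ elsewhere. The first bracket is at most $pg\le R$. If $p=M$, the second bracket is at most $0$ by Lemma~\ref{lem:bounds}. If $p=R/g$, it is at most $R$ because $rvg\le R(g+\theta q_B)$. Lemma~\ref{lem:price} now proves the claim.

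\subsubsection*{Honest ratings: proof of Theorem~\ref{thm:one}(ii)}

Suppose $g>0$ and $(h,l)=(h^0,l^0)$. Then $g+\theta q_B=r(q_G-q_B)$. The commission $g/(q_G-q_B)$ lies in $(0,r]$ and makes $\dot z=0$. The revenue of this honest rest point is the ratio in \eqref{eq:S}, so that ratio is at most $\Pstat$.

Take $R>\Pstat$ and define $p$ as above. The preceding argument gives $cv+p\dot z\le R$ whenever $(h,l)=(h^0,l^0)$. An honest path can have another pair only with threshold buyers, at $\xi^{\hat G}$ or $\xi^*$. An absolutely continuous function has derivative zero almost everywhere on a level set. At almost all such times, then, the current values of $z,c,h,l$ form an honest rest point, and $cv+p\dot z=cv\le\Pstat$. Lemma~\ref{lem:price} applies. \qed

\subsubsection*{Threshold buyers: proof of Theorem~\ref{thm:exact}}

Here $g=a$ on $[\xi^{\hat G},\xi^*]$ and $g\le0$ elsewhere. On that interval, for $0<h\le1$,
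\[
\frac{rva}{a+\theta q_B}\le ra\,\frac{(h-l)P^*+l}{(h-l)(a+\theta\beta)+l(a+\theta)}
\le\max\left\{\frac{raP^*}{a+\theta\beta},\frac{ra}{a+\theta}\right\}=\max\{c_0P^*,\Pcyc\},
\]
and the ratio is zero if $h=0$. This bounds $S$, and hence $\Pdyn$. Cycles with full inflation earn $\Pcyc$. A cycle that harvests with the honest rule inside $(\xi^\circ,\xi^*)$ has $\dot z=-\theta\beta$ and $cv=rP$ during the harvest. Its revenue tends to $raP^*/(a+\theta\beta)=c_0P^*$ as its interval shrinks to $\xi^*$. Thus $\Pdyn=\max\{\Pcyc,c_0P^*\}$, and this is the supremum over cycles.

We have $\Pcyc-c_0P^*=c_0\eta$. By \eqref{eq:ids} at $c=0$,
\[
\eta=(1-P^*)-\frac{\theta(1-\beta)}{a+\theta}=\frac{(1+r)(1-\alpha)}{1+rk}-\frac{1-r}{1-rk}.
\]
Since $2\xi^*-1=(1-rk)/(1+rk)$, the inequality $\eta>0$ is equivalent to \eqref{eq:cond}. If $\eta\le0$, then $\Pdyn=c_0P^*=\Phon(c_0)$, and so $\Pdyn=\Pstat$.

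Suppose $\eta>0$. Put $p_0=r/(a+\theta)$, so that
\[
p_0a=r-p_0\theta=\Pcyc,\qquad rP^*-p_0\theta\beta=\Pcyc-r\eta .
\]
At every state $\xi\le\xi^*$ it follows that
\begin{equation}\label{eq:slack}
rv-p_0\theta q_B=(h-l)(rP-p_0\theta\beta)+l\,\Pcyc\le h\,\Pcyc-r\eta\,(h-l).
\end{equation}
Together with \eqref{eq:split} and $rq_G-q_B\le a$, this gives $cv+p_0\dot z\le\Pcyc-c\eta(h-l)$. A rest point with positive sales has $\xi\le\xi^*$ and
\[
h-l=\frac{\theta h}{d(c)+\theta}\ge\frac{\theta v}{a+\theta}.
\]
Its revenue therefore satisfies $cv\,[1+\eta\theta/(a+\theta)]\le\Pcyc$. Hence $\Pstat<\Pcyc=\Pdyn$. \qed

\subsubsection*{Optimality of cycles and the factor four: proof of Theorem~\ref{thm:four}}

\emph{Cycles suffice.} We have just shown this for threshold buyers. For continuous demand, fix a state with $g>0$ and a rule for which the ratio in \eqref{eq:S} is positive, and discard any unused labels. Multiplying both $\sigma_1(m)$ and $\sigma_0(m)$ by $w_m\ge0$ leaves the posterior of each surviving label unchanged. It yields a rule whenever
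\[
\sum_m w_m\sigma_1(m)=\sum_m w_m\sigma_0(m)=1 .
\]
On this polytope the ratio is a quotient of affine functions with positive denominator, so it is maximized at a vertex. A vertex has at most two nonzero coordinates. We may therefore assume that the rule has at most two labels.

Use this rule to harvest in a cycle on $[z-\varepsilon,z+\varepsilon]$. Sales rates are continuous in the state, and $q_B>0$ by Lemma~\ref{lem:bounds}. As $\varepsilon\to0$, building takes time $(2\varepsilon/g)(1+o(1))$. Harvesting takes time $(2\varepsilon/(\theta q_B))(1+o(1))$ and earns $rv+o(1)$ per unit time. The revenue of the cycle tends to $rvg/(g+\theta q_B)$. So the supremum over cycles is at least $S$, which is at least $\Pdyn$.

\medskip
\emph{The bound.} Rest points are paths, so $\Pstat\le\Pdyn$. It remains to show that $S\le4\Pstat$. Fix a state with $g>0$. Write $b_0$ and $\Delta_0$ for the values of $q_B$ and $q_G-q_B$ under $(h^0,l^0)$. Then $g=r\Delta_0-\theta b_0$, and so $\Delta_0>0$. Write $b_1$, $\Delta_1\ge0$ and $v_1=b_1+\xi\Delta_1$ for the corresponding values under an arbitrary rule. We may assume $v_1>0$, and hence $b_1>0$.

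Let $Z=2\theta b_1+g$. Rate each seller by the honest rule with probability $2\theta b_1/Z$ and by the other rule with probability $g/Z$, using disjoint sets of labels. All posteriors are unchanged. The combined rule therefore produces $q_B=b/Z$ and $q_G-q_B=\Delta/Z$, where
\[
b=b_1(2\theta b_0+g),\qquad \Delta=2\theta b_1\Delta_0+g\Delta_1 .
\]
With $A=\theta b_1+r\Delta_1$, we have
\[
r\Delta-\theta b=2\theta b_1g+g(r\Delta_1-\theta b_1)=gA .
\]
By \eqref{eq:dyn}, the commission $c=gA/\Delta\in(0,r)$ makes the state a rest point of the combined rule. Now $b=b_1(r\Delta_0+\theta b_0)\ge rb_1\Delta_0$, and $g\le r\Delta_0$ gives $\Delta\le2\Delta_0A$. The revenue of the rest point is therefore
\[
c\,\frac{b+\xi\Delta}{Z}=\frac gZ\left(\frac{Ab}{\Delta}+\xi A\right)
\ge\frac gZ\left(\frac{rb_1}2+\xi r\Delta_1\right)\ge\frac{rv_1g}{2Z}\ge\frac14\cdot\frac{rv_1g}{g+\theta b_1}.
\]
This rest point has a constant commission, so by Theorem~\ref{thm:one}(i) its revenue is at most $\Pstat$. Taking the supremum gives $S\le4\Pstat$.

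\medskip
\emph{Sharpness.} Take threshold buyers with $r=1-\varepsilon$, $\alpha=\varepsilon^2$ and $\beta=\varepsilon^3$, and let $\varepsilon\to0$. Then $a=\varepsilon^2(1-2\varepsilon)$ and $\Pdyn\ge\Pcyc=(1+o(1))\,\varepsilon$. For every $c\le c_0$, Equation~\eqref{eq:hon} gives
\[
\Phon(c)\le P^*+\frac{c\,d(c)}{\theta}\le\alpha+\frac{a^2}{4\theta(\alpha-\beta)}=\left(\tfrac14+o(1)\right)\varepsilon .
\]
Hence $\Pdyn/\Pstat\to4$. \qed

\subsubsection*{Discounting: proof of Theorem~\ref{thm:disc}}

Under every rule, $\dot z=-\theta$ above $\xi^*$ and $\dot z=0$ below $\xi^{\hat G}$. All paths from $\xi^*$ therefore remain in $[\xi^{\hat G},\xi^*]$, and no boundary terms arise at infinity when we integrate by parts.

\medskip
\emph{Part (i).} Let $W(z)=\theta(1-P)+\delta\int_{z^*}^z(1-P)\,dz'$. Integrating \eqref{eq:loan} by parts and using $h\le1$ gives
\[
J\le\frac c\delta-\frac cD\int_0^\infty e^{-\delta t}W(z(t))\,dt,
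\]
with equality if $h\equiv1$, as it is on the honest path. Since $dP/dz=(\alpha-\beta)\xi(1-\xi)$, we have $W'=(1-P)(\delta-\iota)$.

The function $1/\iota$ is a positive multiple of $(1-\alpha)/(1-\xi)+(1-\beta)/\xi$, which is convex in $\xi$. So the minimum of $\iota$ on $[\xi^{\hat G},\xi^*]$ is attained at an endpoint. If $\delta$ does not exceed this minimum, then $W$ is smallest at $z^*$, and the honest path is optimal.

If $\delta>\iota(\xi^*)$, then $W(z)<W(z^*)$ just below $z^*$. A short spell of full inflation, followed by an honest return to $\xi^*$, has $h\equiv1$. It therefore earns strictly more than the honest path.

\medskip
\emph{Part (ii).} Let $\Lambda=\log(\alpha/\beta)=z^\circ-z^{\hat G}$ and $x=\max\{z^\circ-z,0\}\in[0,\Lambda]$. We first show that
\begin{equation}\label{eq:obey}
h-l\ge hx/\Lambda .
\end{equation}
This is clear if $x=0$. Buyers purchase only when their expected payoff is nonnegative, so $r\xi q_G\ge(1-\xi)q_B$. For $x>0$ this says $q_B\le e^{-x}q_G$. By the concavity of $1-e^{-x}$,
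\[
(\alpha-\beta)(h-l)=q_G-q_B\ge(1-e^{-x})\,\alpha h\ge\frac x\Lambda\left(1-\frac\beta\alpha\right)\alpha h,
\]
which is \eqref{eq:obey}.

Set $p=p_0(1-\eta x/\Lambda)$, which is positive because $\eta<1$. Combining \eqref{eq:slack} and \eqref{eq:obey} with $q_B\le h$ gives
\[
rv-p\,\theta q_B\le h\left[\Pcyc-(r-p_0\theta)\frac{\eta x}{\Lambda}\right]=h\,pa\le pa .
\]
Also $p(rq_G-q_B)\le pa$. So \eqref{eq:split} yields
\begin{equation}\label{eq:cal}
cv+p\dot z\le pa=\Pcyc-p_0\delta_1x .
\end{equation}
Let $\Psi(z)=\int_{z^\circ}^z p$ and $V=\delta\Psi+p_0\delta_1x$. Integrating \eqref{eq:cal} by parts,
\begin{equation}\label{eq:J}
J\le\frac{\Pcyc}\delta+\Psi(z^*)-\int_0^\infty e^{-\delta t}V(z(t))\,dt .
\end{equation}
For $z\ge z^\circ$ we have $V=\delta p_0(z-z^\circ)$, and for $z<z^\circ$ we have $V\ge p_0(\delta_1-\delta)(z^\circ-z)$. Equation~\eqref{eq:dyn} and Lemma~\ref{lem:bounds} give $\dot z\ge-\theta$, so $z(t)\ge z^\dagger(t)$ as long as $z^\dagger(t)>z^\circ$. With $\kappa=p_0\min\{\delta,\delta_1-\delta\}>0$, it follows that at all times
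\[
V(z(t))\ge V(z^\dagger(t))+\kappa\,|z(t)-z^\dagger(t)| .
\]
Let $J^\dagger$ be the right side of \eqref{eq:J} evaluated on $z^\dagger$. Then
\begin{equation}\label{eq:stab}
J\le J^\dagger-\kappa\int_0^\infty e^{-\delta t}\,|z(t)-z^\dagger(t)|\,dt .
\end{equation}

Now harvest with full inflation down to $z^\circ+\varepsilon$, and then cycle with full inflation on $[z^\circ+\varepsilon,z^\circ+2\varepsilon]$. Both phases give equality in \eqref{eq:cal}, and hence in \eqref{eq:J}. The path stays within $2\varepsilon$ of $z^\dagger$, so $J\to J^\dagger$ as $\varepsilon\to0$. Thus $J^\dagger$ is the supremum. Along any sequence of paths that approaches it, the integral in \eqref{eq:stab} tends to zero. All paths have $|\dot z|\le1$, so the convergence to $z^\dagger$ is uniform on bounded time intervals. \qed

\subsection{Social Utility}

A cycle with full inflation inside $(\xi^\circ,\xi^*)$ has $h\equiv1$, and the time average of $l$ is $a/(a+\theta)$. These are the values at the honest equilibrium with $c=0$. The average sales rates are
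\[
\bar q_G=\frac{\theta\alpha+a}{a+\theta}=\frac{\alpha-\beta}{a+\theta},\qquad
\bar q_B=\frac{\theta\beta+a}{a+\theta}=\frac{r(\alpha-\beta)}{a+\theta}.
\]
As the cycle narrows to $\xi$, the average payoff of buyers tends to $r\xi\bar q_G-(1-\xi)\bar q_B$, which is \eqref{eq:ub}. At $\xi^*$ a purchase after unfavorable evidence has expected payoff zero. The payoff of buyers there does not depend on $l$, and so it equals $U^b(\xi^*)$ for every $c\le c_0$.

A good seller earns $r\alpha$ while the platform builds and nothing while it harvests, for an average of $r\alpha\theta/(a+\theta)$. A bad seller earns the same average, because the difference between the two payoffs is $\dot z$ and $z$ is periodic.

\end{document}
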